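**A short proof of the logarithmic cost of prediction from rare observations**

Claude

*Autonomous unpublished manuscript*

**Abstract:** A memory that follows a randomly switching binary environment through a sample-and-hold sensor pays for each observation and for its own transitions. Dobrynin and Stroujkova determined how much such a memory can predict at small total power $P$, assuming stationary autonomous finite-state dynamics, reversible channels, a cap on exit rates, and a positive sampling cost. The best predictive information in the memory state is of order $P^2$ for two states and $P/\ln(P_{ref}/P)$ for three or more. We give a short, self-contained proof of this theorem by comparing the stationary distribution with the distribution just after an observation. The logarithmic upper bound then follows from the second law, the Cauchy–Schwarz inequality, and convexity of the exponential. It is uniform over memory size, topology, and relaxation times, and it covers joint readout of sensor and memory. Neither upper bound uses the rate cap. This settles two questions left open in the original work: the cap is unnecessary for perfectly accurate sensors, and it is unnecessary for the quadratic bound on two-state memories read without the sensor.

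## 1. Introduction.

A physical system that keeps track of a changing signal dissipates energy. This dissipation has been related to the stored information that fails to predict the next value of the signal [1], and to the information flow between coupled Markov systems [2–4]. Suppressing unwanted states against a fixed background noise is also known to require power that grows logarithmically with the degree of suppression [5]. Recently, Dobrynin and Stroujkova [6] found the low-power law for a memory that samples its environment only rarely. Their result is very general, but its derivation takes many steps and relies in places on a maximum transition rate. Is there a direct argument, and is the rate restriction needed?

Their theorem concerns a stationary autonomous memory with $n$ states and reversible channels, driven without feedback by a sensor whose readings have a fixed positive cost. The supremum of the predictive information held in the memory state at power budget $P$ is

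$$G_n^*(P)=\begin{cases}0,& n=1,\\ \Theta(P^2),& n=2,\\ \Theta\big(P/\ln(P_{ref}/P)\big),& n\ge 3,\end{cases}\qquad P\to0. \tag{1}$$

The logarithmic upper bound is uniform over all finite networks, and it holds even if the sensor is read together with the memory. We prove all of these statements, with or without a rate cap.

The only earlier proof we know is that of Ref. [6]. It bounds the total environmental bias using a Bayesian filter, and relates work to a symmetric relative entropy. It then derives two approximate resolvent identities, selects the states whose bias exceeds a threshold, and estimates the probability of entering this set. Joint readout requires a repetition of the construction, and two-state memories require a case analysis that uses the cap.

Our argument replaces these steps with one quantity, the mean surprise of a new reading given the memory state. The work per observation is at least $k_BT$ times this surprise, less $k_BT\ln2$. A state can be informative only if new readings account for a finite share of its population, and for rare observations this requires a logarithmically large surprise. Both statements follow in a few lines from the stationary equations, and eliminating the surprise gives the bound.

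Several ingredients are borrowed. The stationary equations, the bound on total bias, the idea of using a resolvent, and the networks that attain Eq. (1) are from Ref. [6]. The entropy inequality is the second law for a subsystem [2–4], also used in Ref. [6]. Comparing the system before and after a signal update goes back to Ref. [1]. Our Cauchy–Schwarz step is the standard data processing inequality for $\chi^2$ divergence (see, e.g., Ref. [7]). Each of these ingredients is derived here in the form we need.

## 2. Model and Results

We use the model of Ref. [6]. The environment $Y=\pm1$ flips at rate $\gamma$, and we write $\lambda=2\gamma$. At the times of an independent Poisson process of rate $f>0$, the sensor $Z=\pm1$ is overwritten by a reading that equals $z$ with probability $(1+\eta zY)/2$, where $0<\eta\le1$. Each reading costs energy $E_s>0$.

While $Z=z$, the memory $M\in\{1,\dots,n\}$ jumps from $i$ to $j$ at rate $w^z_{ij}$, with $w^z_{ij}>0$ exactly when $w^z_{ji}>0$. Total exit rates are at most $\kappa$, where $0<\kappa\le\infty$, and $\kappa=\infty$ permits arbitrary finite rates. The process $(Y,Z,M)$ is in its stationary distribution, which is assumed unique. With $\beta=1/k_BT$, the memory consumes power $P_m$ given by

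$$\beta P_m=\sum_z\sum_{i\ne j}a_z(i)\,w^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}},\qquad a_z(i)=\Pr(Z=z,M=i). \tag{2}$$

For a prediction time $\tau\ge0$, the information in the memory and in the joint readout are

$$G_\tau=I(M_t;Y_{t+\tau})\ \le\ \tilde G_\tau=I(Z_t,M_t;Y_{t+\tau}). \tag{3}$$

The quantity $G_n^*(P)$ is the supremum of $G_\tau$ over $f$ and the memory rates, subject to $fE_s+P_m\le P$. The parameters $\gamma,\eta,\tau,E_s,T,\kappa$ are held fixed. We use the notation

$$x=f/\lambda,\qquad L=\ln(1/x),\qquad P_{ref}=\lambda E_s,\qquad q=e^{-\lambda\tau},$$

$$\Phi(s)=\frac{1+s}{2}\ln(1+s)+\frac{1-s}{2}\ln(1-s).$$

Let $\hat a_z(i)$ be the distribution of $(Z,M)$ just after an observation. The surprise of a reading $z$ in memory state $i$, and its mean over new readings, are

$$\sigma_z(i)=-\ln\Pr(Z=z\mid M=i),\qquad \bar\sigma=\sum_{z,i}\hat a_z(i)\,\sigma_z(i). \tag{4}$$

The second law (Section S2) gives

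$$\beta P_m\ge f(\bar\sigma-\ln2),\qquad P_m\ge0. \tag{5}$$

For $f<\lambda$, the Cauchy–Schwarz inequality and convexity (Section S3) give

$$\tilde G_\tau\le\eta\,\Phi(q)\,x\left(\frac{\bar\sigma}{L}+2x\right). \tag{6}$$

We eliminate $\bar\sigma$ and use $xL\le1/e$ and $\ln2+2/e<2$. Every memory therefore satisfies

$$\tilde G_\tau\le\eta\,\Phi(q)\,\frac{\beta P_m+2f}{\lambda\ln(\lambda/f)},\qquad 0<f<\lambda. \tag{7}$$

Since $P_m\ge0$, the budget implies $f\le P/E_s$, and hence $L\ge\ln(P_{ref}/P)$. Equation (7) becomes

$$\tilde G_\tau\le\frac{\eta\,\Phi(q)}{\lambda}\max\left\{\frac1{k_BT},\frac2{E_s}\right\}\frac{P}{\ln(P_{ref}/P)},\qquad 0<P<P_{ref}. \tag{8}$$

This is the universal upper bound in Eq. (1). It involves neither $n$ nor the transition rates, even at $\eta=1$. Its constant is smaller than that in Eq. (S7.8) of Ref. [6], which is stated for $P<e^{-10}P_{ref}$. Section S4 deduces the two other forms of the bound given there, for the combined sampling and recording cost and for the work per sensor change.

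A two-state memory obeys a stronger restriction. It has a single relaxation mode, so its populations move monotonically after an observation and cannot form a transient peak. For arbitrary rates, this gives (Section S5)

$$G_\tau\le\Phi(q)\,\eta^2x^2\le\Phi(q)\,\eta^2\,(P/P_{ref})^2,\qquad n=2. \tag{9}$$

For the lower bounds we use the networks of Ref. [6], which are trees at each sensor value. The net current through any edge of such a tree is at most $f/2$. This one estimate controls both the power and the occupation of the transient state. As $f\to0$, we obtain (Section S6)

$$\begin{aligned} n=2:&\qquad G_\tau=\Omega(f^2),& \beta P_m&\le f\ln2,\\ n\ge3:&\qquad G_\tau=\Omega(f),& \beta P_m&\le2fL,\end{aligned} \tag{10}$$

with constants independent of $n$.

For $n=2$, the choice $f=P/(E_s+k_BT\ln2)$ meets the budget and gives $G_\tau=\Omega(P^2)$. For $n\ge3$, take $f=\beta P/[4\ln(P_{ref}/P)]$. Then $L\sim\ln(P_{ref}/P)$, so the total power is at most $f(E_s+2k_BTL)=[1/2+o(1)]P$. The budget is met for small $P$, and $G_\tau=\Omega\big(P/\ln(P_{ref}/P)\big)$. Finally, a one-state memory is constant and carries no information. Together with Eqs. (8) and (9), this proves Eq. (1).

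## 3. Conclusions.

In the model of Ref. [6], the low-power law follows from comparing the stationary distribution with the distribution just after an observation. Retaining information of order $f$ requires a mean surprise at least of order $\ln(\lambda/f)$, and the second law charges for that surprise at every observation.

The speed of the memory enters neither upper bound. Both questions about the rate cap posed in Section S11 of Ref. [6] therefore have affirmative answers. The ideal-observer benchmarks and the exact prefactors for particular networks obtained in that work are not needed for Eq. (1), and we have not rederived them.

# Supplementary Material

### S1. Stationary equations and the effect of an observation

**Notation.** The four states of $(Y,Z)$ communicate at fixed $M$, and every memory jump can be reversed. All communicating classes are therefore closed. Uniqueness of the stationary distribution then makes every stationary probability positive.

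Alongside $a_z$, define the row vectors

$$b_z(i)=\langle Y\mathbf 1_{Z=z,M=i}\rangle,\qquad p=a_++a_-,\qquad c=b_++b_-.$$

The sign symmetry of $(Y,Z)$ gives $\sum_ia_z(i)=1/2$ and $\sum_ic_i=0$. Products, ratios, and inequalities between vectors are entrywise. A symbol such as $a$ without its subscript denotes the vector over all pairs $(z,i)$. An unlabeled sum runs over these pairs, and $\|\cdot\|$ is the $\ell^1$ norm.

**Predictive information.** If a readout gives $Y_t$ the conditional mean $s$, it gives $Y_{t+\tau}$ the conditional mean $qs$, and hence the conditional entropy $\ln2-\Phi(qs)$. Thus $G_\tau=\sum_ip_i\Phi(qc_i/p_i)$ and $\tilde G_\tau=\sum a\,\Phi(qb/a)$. The series $\Phi(s)=\sum_{k\ge1}s^{2k}/[2k(2k-1)]$ shows that $q^2s^2/2\le\Phi(qs)\le\Phi(q)s^2$ for $|s|\le1$. Consequently,

$$\frac{q^2}{2}\sum_i\frac{c_i^2}{p_i}\le G_\tau\le\Phi(q)\sum_i\frac{c_i^2}{p_i},\qquad \tilde G_\tau\le\Phi(q)\sum\frac{b^2}{a}. \tag{S1.1}$$

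**Stationarity.** An observation redraws $Z$ and leaves $(Y,M)$ unchanged. It replaces $a_z$ and $b_z$ by

$$\hat a_z=\frac{p+\eta zc}{2},\qquad \hat b_z=\frac{c+\eta zp}{2}=\eta z\,\hat a_z+\frac{1-\eta^2}{2}\,c. \tag{S1.2}$$

Note that $\hat a_++\hat a_-=p$ and, because $|Y|=1$, that $|\hat b_z|\le\hat a_z\le p$.

Let $W_z$ be the memory generator at sensor value $z$. Environmental flips leave $a$ unchanged and damp $b$ at rate $\lambda$, so the stationary master equation reads

$$a_zW_z+f(\hat a_z-a_z)=0,\qquad b_zW_z+f(\hat b_z-b_z)-\lambda b_z=0. \tag{S1.3}$$

The matrix $K_z=(\lambda+f)(\lambda+f-W_z)^{-1}$ is stochastic, since it is the average of $e^{tW_z}$ over an exponential time of rate $\lambda+f$. In terms of $K_z$, Eq. (S1.3) is exactly

$$(1+x)\,a_z=(a_z+x\hat a_z)K_z,\qquad (1+x)\,b_z=x\,\hat b_zK_z. \tag{S1.4}$$

Taking norms in the second identity gives $(1+x)\|b\|\le x(\eta+\|c\|)$. Since $\|c\|\le\|b\|$, it follows that

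$$\|c\|\le\|b\|\le\eta x. \tag{S1.5}$$

### S2. Why surprise costs work

For any positive row vector $\rho$,

$$\sum_{i\ne j}\rho_iw^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}}\ \ge\ \sum_j(\rho W_z)_j\ln\rho_j. \tag{S2.1}$$

Indeed, the left side minus the right side is the sum, over connected pairs $i<j$, of the nonnegative terms $(\rho_iw^z_{ij}-\rho_jw^z_{ji})\ln[\rho_iw^z_{ij}/(\rho_jw^z_{ji})]$. If two states are joined by parallel channels, the same argument applies channel by channel.

Set $\rho=a_z$, sum over $z$, and use Eq. (S1.3). We have $\ln a_z=\ln p-\sigma_z$, and the term $\ln p$ drops out because $\sum_z(a_z-\hat a_z)=0$. Hence

$$\beta P_m\ge f\sum(a-\hat a)\ln a=f\sum(\hat a-a)\,\sigma=f\,[\bar\sigma-H(Z\mid M)]. \tag{S2.2}$$

The conditional entropy of the binary sensor is at most $\ln2$, which proves the first part of Eq. (5).

For the second part, condition on the path of $(Y,Z)$ over $[0,t]$. The conditional memory distribution $\rho(s)$ starts from the positive vector $\Pr(M_0=\cdot\mid Y_0,Z_0)$ and obeys $\dot\rho=\rho W_{Z_s}$. The right side of Eq. (S2.1), with $z=Z_s$, is then $-dH(\rho)/ds$, whose integral is at least $-\ln n$. The left side averages over paths to $\beta P_m$ at each time. Thus $t\beta P_m\ge-\ln n$ for every $t$, and $P_m\ge0$.

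### S3. Why information requires surprise

Let $K$ be a stochastic matrix, and let $g>0$ and $h$ be row vectors. The Cauchy–Schwarz inequality gives $(hK)^2\le(gK)\,[(h^2/g)K]$ in each entry. Dividing by $gK$ and summing shows that $K$ cannot increase the sum of $h^2/g$.

We apply this to Eq. (S1.4) with $g=a_z+x\hat a_z$ and $h=x\hat b_z$, and then use $|\hat b_z|\le\hat a_z\le p=a_ze^{\sigma_z}$:

$$(1+x)\sum\frac{b^2}{a}\ \le\ \sum\frac{x^2\,\hat b^2}{a+x\hat a}\ \le\ x\sum|\hat b|\,\min\{1,xe^{\sigma}\}. \tag{S3.1}$$

For $0<x<1$ and $\sigma\ge0$,

$$\min\{1,xe^\sigma\}\le x+\sigma/L. \tag{S3.2}$$

On $[0,L]$, the convex function $xe^\sigma$ lies below its chord $x+(1-x)\sigma/L$. For $\sigma>L$, the right side exceeds one.

By Eq. (S1.2), $|\hat b_z|\le\eta\hat a_z+|c|/2$. Insert this into Eq. (S3.1), bounding the minimum by Eq. (S3.2) in the first term and by one in the second. With Eq. (S1.5), we find

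$$\sum\frac{b^2}{a}\le\eta x\left(x+\frac{\bar\sigma}{L}\right)+x\|c\|\le\eta x\left(\frac{\bar\sigma}{L}+2x\right). \tag{S3.3}$$

Equation (S1.1) now gives Eq. (6). This completes the proof of the universal bounds (7) and (8).

### S4. Combined cost and work per sensor change

**Combined cost.** Since $|b|\le a$, Eqs. (S1.1) and (S1.5) give $\tilde G_\tau\le\eta\Phi(q)f/\lambda$. Multiply this by $E_s$, multiply Eq. (7) by $k_BTL$, and add. Using $f\le P/E_s$, we obtain for $0<P<P_{ref}$

$$\tilde G_\tau\le\eta\,\Phi(q)\left(1+\frac{2k_BT}{E_s}\right)\frac{P}{\lambda\,[E_s+k_BT\ln(P_{ref}/P)]}. \tag{S4.1}$$

**Work per change.** Summing the second identity of Eq. (S1.4) over $i$ gives $\langle YZ\rangle=\eta x/(1+x)$. The sensor therefore changes at rate $\nu=f(1-\eta\langle YZ\rangle)/2\le f/2$. Suppose that $f<\lambda$ and that either readout retains information at least $\theta\,\Phi(q)\eta^2f/(2\lambda)$, with $\theta>0$. Equation (7) and $P_m\ge0$ then yield

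$$\frac{P_m}{k_BT\,\nu}\ge\theta\eta\ln\frac{\lambda}{f}-4. \tag{S4.2}$$

Equations (7) and (S4.2) do not involve $E_s$, so they also hold when observations are free.

### S5. Why two states give quadratic information at any speed

Let $n=2$. A row vector $v$ whose entries sum to zero satisfies $vW_z=-(w^z_{12}+w^z_{21})v$. Hence

$$vK_z=\alpha_zv,\qquad \alpha_z=\frac{\lambda+f}{\lambda+f+w^z_{12}+w^z_{21}}\in(0,1]. \tag{S5.1}$$

Both $\hat a_z-a_z$ and $c$ have zero sum. Writing $a_z+x\hat a_z=(1+x)\hat a_z-(\hat a_z-a_z)$ in the first identity of Eq. (S1.4) gives

$$\hat a_zK_z=a_z+\frac{\alpha_z}{1+x}\,(\hat a_z-a_z). \tag{S5.2}$$

This is a convex combination of $a_z$ and $\hat a_z$, so $0\le\hat a_zK_z\le p$.

Next, sum the second identity of Eq. (S1.4) over $z$, using the last expression in Eq. (S1.2):

$$\left[1+x-x(1-\eta^2)\frac{\alpha_++\alpha_-}{2}\right]c=\eta x\,(\hat a_+K_+-\hat a_-K_-). \tag{S5.3}$$

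The bracket is at least one, so $|c|\le\eta xp$. Substitution into Eq. (S1.1), together with $f\le P/E_s$, proves Eq. (9).

### S6. Memories that attain the bounds

Fix a finite rate $u$ with $0<u\le\kappa/2$, and let $f<\lambda$. Table S1 lists the networks of Ref. [6], specialized to equal forward rates. Each state meets at most two edges at a given sensor value, so the cap is respected.

**Table S1.** Each arrow has rate $u$, and its reverse has rate $\varepsilon u$.

| **States** | $Z=+1$ | $Z=-1$ | $\varepsilon$ |
|---|---|---|---|
| $A,C$ | $A\to C$ | $C\to A$ | $1/2$ |
| $A,B,C$ | $A\to B\to C$ | $B\to A$, $C\to A$ | $x$ |

**Currents and power.** At fixed $z$ each network is a tree, so removing an edge $i\to j$ cuts it in two. Sum $a_zW_z=f(a_z-\hat a_z)$ over the part containing $j$. The left side is the net current through the edge, and the right side is at most $f/2$:

$$u\,a_z(i)-\varepsilon u\,a_z(j)\le f/2. \tag{S6.1}$$

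By Eq. (2), $\beta P_m$ is $\ln(1/\varepsilon)$ times the sum of these $2(n-1)$ currents. Thus $\beta P_m\le(n-1)f\ln(1/\varepsilon)$, which gives the power bounds in Eq. (10) for $n=2,3$.

**Correlations.** Equations (S1.2), (S1.4), and (S1.5) give

$$c=\frac{\eta x}{2}\,p\,(K_+-K_-)+O(x^2). \tag{S6.2}$$

**Two states.** Symmetry gives $p=(1/2,1/2)$, so $pW_z=(zu/4)(-1,1)$. The identity $pK_z-p=pW_zK_z/(\lambda+f)$ and Eq. (S5.1) show that the $C$ entry of $p(K_+-K_-)$ is $u/(2\lambda+2f+3u)$. Hence $c_C=\Theta(f)$, and Eq. (S1.1) gives $G_\tau=\Omega(f^2)$.

**Three states.** Equation (S6.1) implies $a_z(i)\le x/2+f/(2u)$ whenever an arrow leaves $i$ at sensor value $z$. Therefore $p_B\le x+f/u$, and $p\to(1/2,0,1/2)$ as $f\to0$.

In the same limit, continuity of matrix inversion shows that $K_z$ tends to the kernel of the network with $\varepsilon=0$, run for an exponential time of rate $\lambda$. Starting from $A$ or $C$, that network reaches $B$ only from $A$ and only for $z=+1$. To end in $B$, it must leave $A$ before the time expires and then remain in $B$. This has probability $[u/(u+\lambda)]\,[\lambda/(u+\lambda)]$. Equations (S6.2) and (S1.1) yield

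$$c_B=\frac{\eta uf}{4(u+\lambda)^2}+o(f),\qquad G_\tau\ge\frac{q^2c_B^2}{2p_B}=\Omega(f). \tag{S6.3}$$

**More than three states.** As in Ref. [6], replace $C$ by $m=n-2$ copies. Each copy keeps the outgoing rates of $C$ and receives a fraction $1/m$ of its incoming rates, so exit rates are unchanged. Merging the copies recovers the three-state process, so $G_\tau$ does not decrease. The work changes by $-k_BT\ln m$ on each entry into a copy and by $+k_BT\ln m$ on each exit. Entries and exits are equally frequent in the stationary state, so $P_m$ is unchanged. This proves Eq. (10) for every $n\ge3$, with constants independent of $n$.
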